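# Stability and Identification Cost of Blackwell Optimal Policies in Random Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Blackwell optimal policy of a deterministic MDP (DMDP) can be identified with fixed confidence for almost every reward vector. This paper asks how many samples it typically takes. We perturb the mean rewards of an arbitrary weakly communicating DMDP, with $n$ states and $m$ transitions, by independent Gaussians of fixed variance. Up to logarithmic factors, the optimal policy then withstands reward errors of size $n^{-3/2}$, is discount optimal from horizon $n^{5/2}$ onward, and is identified with $(n^3+m)\log(1/\delta)$ samples as $\delta\to0$. The best product-form confidence region costs $(n^4+m)\log(1/\delta)$. One family of graphs attains all four bounds. The main step is an anti-concentration inequality, valid on every graph, which says that nearly optimal actions rarely start long detours.

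## 1 INTRODUCTION

Boone and Gaujal (2023) characterized the set $\mathcal H$ of DMDPs on which a Blackwell optimal policy can be identified with fixed confidence. They also showed that a DMDP with continuously distributed mean rewards lies in $\mathcal H$ almost surely. A learner therefore stops on a random instance. But its sample complexity blows up near the boundary of $\mathcal H$, and genericity does not say how far away that boundary is.

*How deep inside $\mathcal H$ is a random DMDP, and what does it cost to learn it?*

For a bandit, the answer is read from the gaps between arms. In a DMDP, a suboptimal action also has a length: it starts a detour that later rejoins the optimal trajectory, and estimation errors add up along the way. The expensive actions combine a small gap with a long detour. A fixed long detour is unlikely to be nearly tied, because its gap sums many independent terms. The detours that matter, however, are selected by optimization among exponentially many, so this independence is lost.

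**Our contributions.** We prove that this selection costs only logarithmic factors compared with two fixed paths of length $n$ (Theorem 1). This determines the typical order of four measures of difficulty, in the worst case over graphs (Theorems 2 and 3). The table omits logarithms and treats the noise levels and the failure probability as constants.

| Quantity | From known gap estimates | This paper (tight) |
|---|---|---|
| Stability radius of the optimal policy | $1/(nm)$ | $n^{-3/2}$ |
| Blackwell horizon | $n^2m$ | $n^{5/2}$ |
| Optimal sample complexity over $\log(1/\delta)$ | $n^2m^2$ | $n^3+m$ |
| Same, for the best product-form region | $n^3m^2$ | $n^4+m$ |

Every exponent improves, even when $m=O(n)$. We also show that the factor $n^2$ between the two bounds of Boone and Gaujal (2023) already arises with i.i.d. rewards, and splits evenly. On one graph, with constant probability, their edgewise lower bound has order $n^2$, the optimal complexity has order $n^3$, and their algorithms need order $n^4$.

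**Related Work.** Boone and Tuynman (2025) extend the characterization of identifiable instances to stochastic transitions. Instance-wise optimal sample complexity as $\delta\to0$ is given by the theory of Garivier and Kaufmann (2016) and Degenne and Koolen (2019). We use their results and propose no new algorithm. Our subject is the size of their constant.

Our perturbation model is that of smoothed analysis (Spielman and Teng, 2004). The closest work is Loff and Skomra (2024), who isolate the Blackwell optimal policy of a perturbed game by showing that no Bellman gap is much smaller than $1/m$. Their argument perturbs one edge at a time, like the isolation lemma (Mulmuley et al., 1987). The middle column above is what such an estimate gives when detour lengths are bounded by $n$. Loff and Skomra (2026) and Asadi et al. (2026) obtain polynomial Blackwell horizons on arbitrary game graphs, the latter with a leading factor $m^2n^2$. These works treat two players, which we do not. Worst-case horizons are studied by Gaubert et al. (2025).

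Our proof borrows several ideas. Conditioning on the optimal basis goes back at least to Dyer et al. (1986). Two colors competing for the vertices of a graph come from first-passage percolation (Häggström and Pemantle, 1998). On lattices, Dembin et al. (2023) control geodesics by shifting many weights at once. In our argument the shifted set is determined by the rewards themselves, which removes the need for any geometry.

## 2 DETERMINISTIC MDPS AND THEIR GAPS

Throughout, $c,C>0$ are absolute constants whose values may change from line to line.

### 2.1 Identifiable instances

A DMDP is a directed multigraph with $n$ states and a set $\mathcal Z$ of $m\ge3$ edges, together with mean rewards $r\in\mathbb R^{\mathcal Z}$. An edge $z$ goes from $z^-$ to $z^+$. The edges leaving $x$ form the nonempty action set $\mathcal A_x$. We assume weak communication: every cycle is reachable from every state.

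A policy is identified with its set of $n$ edges. It is *Blackwell optimal* if it is $\beta$-discount optimal for all $\beta$ close enough to $1$. The learner knows the graph and may sample any edge $z$, observing a draw from $\mathcal N(r(z),\sigma^2)$.

Let $\pi$ be a policy with a single cycle. Its gain $g$ is the mean reward of that cycle, and its bias $h$ satisfies $h(z^-)=r(z)-g+h(z^+)$ for $z\in\pi$. Its *Bellman gaps*

$$\Delta(e):=g+h(e^-)-h(e^+)-r(e)=\langle a_e,r\rangle \tag{1}$$

are linear in $r$, with coefficient vectors $a_e$ that depend on $\pi$. They vanish for $e\in\pi$.

Let $\mathcal H$ be the set of $r$ with a unique optimal cycle and a unique bias optimal policy. We use two facts from Boone and Gaujal (2023, Propositions 2 and 3).

- **F1** The complement of $\mathcal H$ has Lebesgue measure zero.
- **F2** We have $r\in\mathcal H$ if and only if some single-cycle policy $\pi$ satisfies $\Delta(e)>0$ for all $e\notin\pi$. This policy is then the unique Blackwell optimal one.

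For $r\in\mathcal H$, write $\pi^*$ for this policy and $\mathcal C_*$ for its cycle. From now on $g,h,\Delta,a_e$ refer to $\pi^*$. For any $r$, $g$ denotes the maximal mean reward of a cycle.

### 2.2 Measures of difficulty

A box $r+\prod_z(-b(z),b(z))$ is *constant* if all its points have the same Blackwell optimal policies. An algorithm is *$\delta$-probably correct* ($\delta$-PC) if, on every instance of $\mathcal H$, it stops and returns $\pi^*$ with probability at least $1-\delta$. Its number of samples is $\tau_\delta$.

**Definition 1.** Let $r\in\mathcal H$.

- The *local suboptimality gap* $L(z)$ is the largest $\epsilon$ such that moving $r(z)$ alone by less than $\epsilon$ preserves the optimal policy.
- The *stability radius* $R$ is the half-width of the largest constant cube.
- The *Blackwell horizon* $H$ is the least number $\ge1$ such that $\pi^*$ is $\beta$-discount optimal for all $\beta\in(1-1/H,1)$.
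- The *optimal complexity* $T$ is the infimum of $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)$ over families of $\delta$-PC algorithms.
- The *box complexity* $B$ is the infimum of $2\sigma^2\sum_z b(z)^{-2}$ over constant boxes.

Boone and Gaujal (2023, Propositions 8 and 6) prove the edgewise bound $T\ge\sigma^2\sum_zL(z)^{-2}$. They also prove that each of their D-tracking schemes, including LSTS, satisfies $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge B$.

**Proposition 1.** *Let $r\in\mathcal H$ and let $e$ range over the edges outside $\pi^*$. A box is constant if and only if $\sum_z|a_e(z)|b(z)\le\Delta(e)$ for all $e$. Moreover,*

$$L(z)=\min_e\frac{\Delta(e)}{|a_e(z)|},\qquad R=\min_e\frac{\Delta(e)}{\|a_e\|_1},\qquad H\le1+\frac{n(\max r-\min r)}{R},$$

$$T=2\sigma^2\inf\Big\{\sum_z\nu(z)\;:\;\nu>0,\ \ \forall e,\ \sum_z\frac{a_e(z)^2}{\nu(z)}\le\Delta(e)^2\Big\}. \tag{2}$$

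### 2.3 Detours

**Definition 2.** Let $e\in\mathcal A_x\setminus\pi^*$. The *optimal trajectory* $x=x_0,x_1,\dots$ follows $\pi^*$. The *deviating trajectory* $x=y_0,y_1,\dots$ takes $e$ once and then follows $\pi^*$. The *detour length* of $e$ is

$$d(e):=\min\{i+j\;:\;i\ge0,\ j\ge1,\ x_i=y_j\}.$$

**Proposition 2.** *We have $d(e)\le n$ and $\|a_e\|_1\le2d(e)$. The vector $a_e$ is supported on $\pi^*\cup\{e\}$, with $a_e(e)=-1$. Its entries are at most $1$ in absolute value outside $\mathcal C_*$, and at most $2n/|\mathcal C_*|$ on $\mathcal C_*$.*

## 3 THE DIFFICULTY OF A RANDOM DMDP

Fix any $\mu\in\mathbb R^{\mathcal Z}$ and $\rho>0$. Let $r=\mu+\rho\xi$, where $\xi$ has independent standard normal coordinates. Probabilities below refer to this draw. Set

$$\kappa:=\min\Big\{\sqrt{m\log m},\ \sqrt{n\log^3m}\Big\}.$$

Thus $\kappa\ge\sqrt{n\log m}$, and $\kappa$ equals $\sqrt n$ up to logarithms.

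### 3.1 Near-ties have short detours

Let $\mathcal F$ be the $\sigma$-field generated by $\pi^*$ and the mean rewards of its edges. Given $\mathcal F$, the gaps $\Delta(e)$, $e\notin\pi^*$, are independent Gaussians conditioned to be positive (Appendix B.1). Let $\lambda(e)$ be the conditional density of $\Delta(e)$ at $0^+$. It measures how likely $e$ is to be nearly tied.

**Theorem 1.** *For every graph, every $\mu$ and every state $x$,*

$$\mathbb E\Big[\sum_{e\in\mathcal A_x\setminus\pi^*}\lambda(e)\,d(e)\Big]\le\frac{C\kappa}{\rho}.$$

For comparison, let $x$ choose between two disjoint paths of length about $n/2$ with equal means. The density of the gap at zero is then of order $1/(\rho\sqrt n)$, and the left-hand side is of order $\sqrt n/\rho$. No graph does substantially worse. The proof is described in Section 4.

### 3.2 Upper bounds

**Theorem 2.** *The following hold for every graph, every $\mu$ and every $\eta\in(0,1)$.*

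*(i) For all $\epsilon>0$, $\mathbb P\{R\le\epsilon\}\le Cn\kappa\epsilon/\rho$. For $\epsilon\le\rho/(2\sqrt{\log m})$, the expected number of edges with $L(z)\le\epsilon$ is also at most $Cn\kappa\epsilon/\rho$.*

*(ii) With probability at least $1-\eta$,*

$$T\le C\frac{\sigma^2}{\rho^2}\Big(\frac{n^2\kappa^2}{\eta^2}+m\log m\Big),\qquad B\le C\frac{\sigma^2}{\rho^2}\Big(\frac{n^3\kappa^2}{\eta^2}+m\log m\Big).$$

*(iii) If $\|\mu\|_\infty\le1$ and $\rho\le1$, then $H\le Cn^2\kappa\sqrt{\log(m/\eta)}/(\rho\eta)$ with probability at least $1-\eta$.*

*Sketch of the proof.* Sum Theorem 1 over the states. Among edges with small gaps, the expected number with $\Delta(e)/d(e)\le\epsilon$ is $O(n\kappa\epsilon/\rho)$. Each such edge costs about $\sigma^2d(e)^2/\Delta(e)^2$ in (2), and the sum is dominated by its largest terms. All other edges share a single allocation. □

### 3.3 Lower bounds

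**Example 1 (The ladder).** Let $k,\ell\ge1$. A state $o$ carries $\ell$ loops. Two disjoint rails $u_{2k}\to\dots\to u_1\to o$ and $u'_{2k}\to\dots\to u'_1\to o$ lead to it. For $k<i\le2k$, a rung state $x_i$ has one edge to $u_i$ and one to $u'_i$. Here $n=5k+1$ and $m=6k+\ell$.

**Theorem 3.** *Consider the ladder and let $\eta\in(0,1]$.*

*(i) If $\mu=0$, then with probability at least $c\eta$ the following hold together: $R\le C\eta\rho n^{-3/2}$, at least $cn$ edges have $L(z)\le C\eta\rho n^{-1/2}$, and*

$$T\ge c\frac{\sigma^2}{\rho^2}\Big(\frac{n^3}{\eta^2}+\frac m{\log m}\Big),\qquad B\ge c\frac{\sigma^2}{\rho^2}\Big(\frac{n^4}{\eta^2}+\frac m{\log m}\Big).$$

*When $\ell=1$, the same event also gives $\sum_zL(z)^{-2}\le Cn^2/(\eta\rho)^2$.*

*(ii) If $\rho\le1$ and $n$ is large enough given $\eta$, there is $\mu$ with $\|\mu\|_\infty\le1$ such that $H\ge cn^{5/2}/(\eta\rho)$ with probability at least $c\eta$.*

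*Remark 1.* The dependence on $\eta$ is tight as well. In particular $T$ can have infinite mean, which is why the results are stated for quantiles.

## 4 THE TWO-COLOR METHOD

Fix a state $x$ and keep only the part of the graph reachable from $x$. This part contains every cycle. Give each action at $x$ a color $\chi(e)\in\{+1,-1\}$.

We want to add a bonus $t$ per step to trajectories of one color and subtract it from those of the other, so that long detours move quickly. Which edges belong to which color depends on the rewards, and on the bonus itself. We therefore define the coloring as a fixed point.

A *tree* is a spanning arborescence $F$ directed away from $x$. A state $y\ne x$ takes the color of the first edge of its $F$-path. An edge takes the color of its tail, except that edges leaving $x$ keep their own color. Denote this edge coloring by $\chi_F$.

**Definition 3.** For $s,t\in\mathbb R$, let $w_F:=r-s+t\chi_F$, and let $v_F(y)$ be the $w_F$-weight of the $F$-path from $x$ to $y$. The tree $F$ is *stable* if

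$$v_F(z^-)+w_F(z)<v_F(z^+)\qquad\text{for all }z\notin F.$$

Let $N(s,t)$ be the number of stable trees.

**Proposition 3 (Uniqueness).** *We always have $N(s,t)\le1$. If $s\le g-|t|$, then $N(s,t)=0$. For fixed $s,t$, we have $N(s,t)=1$ for almost every $r$ such that $s>g+|t|$.*

Only the window $|s-g|\le|t|$ is undecided. This window detects near-ties with long detours.

**Proposition 4 (Detection).** *Let $r\in\mathcal H$ and $t>0$, and let $\chi_*$ be the color of the optimal action at $x$.*

*(i) If $|s-g|<t$, then $N(s,\chi_*t)=0$.*

*(ii) Suppose that some $e\in\mathcal A_x$ of color $-\chi_*$ has $\Delta(e)\le t\,d(e)/2$, and that all other edges outside $\pi^*$ have gap greater than $4nt$. If $|s-g|<t/2$, then $N(s,-\chi_*t)=0$.*

On the other hand, the expectation $Z(s,t):=\mathbb E[N(s,t)]$ is smooth in $t$ at scale about $n^{-1/2}$.

**Proposition 5 (Smoothness).** *Let $\rho=1$ and $\alpha:=c(\log m)/\kappa$, with $c$ small enough. Then $Z(s,\cdot)$ extends to an entire function, and $|Z(s,t)|\le m$ whenever $|\operatorname{Im}t|\le\alpha$.*

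*Sketch of the proof of Theorem 1.* Let $W(t):=\int[Z(s,0)-Z(s,t)]\,ds$, over a long interval. Proposition 3 gives $|W(t)|\le|t|$ for real $t$. With Proposition 5, a Bernstein-type inequality then gives $|W''(0)|\le C\kappa$. By Proposition 4, $W''(0)$ controls the sum of $\lambda(e)d(e)$ over actions whose color differs from $\chi_*$. It remains to average over $\chi$. □

## 5 PERSPECTIVES

Our upper and lower bounds differ by logarithmic factors. With a bounded number of actions per state, the factor is $\sqrt{\log n}$ for $R$ and $\log n$ for $T$. We do not know whether it is necessary. The sample complexity results concern the regime $\delta\to0$ and do not bound lower-order terms.

Since $\mu$ is arbitrary, Theorem 2(i) and (ii) cover any perturbation with an independent Gaussian component. Other laws would need a substitute for Proposition 5. It would also be interesting to know whether the radius $n^{-3/2}$ persists in two-player games, where we have no counterpart of stable trees.

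---

The appendices give the complete proofs.

**General Notations.**

| SYMBOL | MEANING | COMMENT |
|---|---|---|
| $\Delta(e)$, $a_e$ | Bellman gap and its coefficients | Equation (1) |
| $L,R,H,T,B$ | measures of difficulty | Definition 1 |
| $d(e)$ | detour length | Definition 2 |
| $\lambda(e)$ | conditional density of the gap at zero | Section 3.1 |
| $w_F,v_F,N$ | tree weights, tree values, number of stable trees | Definition 3 |
| $\varphi,\Phi$ | standard normal density and distribution function | |

## A APPENDIX: GAPS AND DETOURS

### A.1 Proof of Proposition 1

**Boxes.** If $\langle a_e,r'\rangle>0$ for all $e\notin\pi^*$, then $\pi^*$ is the unique Blackwell optimal policy of $r'$, by F2. If one of these forms is negative, then $\pi^*$ violates the Bellman inequality and is not Blackwell optimal (Puterman, 1994, Chapter 10). On an open box, the infimum of $\langle a_e,\cdot\rangle$ is $\Delta(e)-\sum_z|a_e(z)|b(z)$, and it is not attained. This gives the criterion and the formula for $R$. The same argument on a coordinate line gives $L(z)$.

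**Horizon.** Let $v_\beta$ be the discounted value of $\pi^*$, and fix a state $o$ of $\mathcal C_*$. Any state $y$ reaches $o$ in some $j\le n$ steps, with rewards $r_0,\dots,r_{j-1}$. Hence

$$v_\beta(y)-v_\beta(o)=\sum_{i<j}\beta^i\big(r_i-(1-\beta)v_\beta(o)\big).$$

Since $(1-\beta)v_\beta(o)$ is an average of rewards, this is at most $n(\max r-\min r)$ in absolute value.

Set $r'(z):=r(z)-(1-\beta)(v_\beta(z^+)-v_\beta(o))$. Under $r'$, the policy $\pi^*$ has gain $(1-\beta)v_\beta(o)$ and bias $v_\beta$ up to a constant. Therefore

$$\langle a_e,r'\rangle=v_\beta(e^-)-r(e)-\beta v_\beta(e^+).$$

If $(1-\beta)n(\max r-\min r)<R$, then $\|r'-r\|_\infty<R$ and all these quantities are positive. So $\pi^*$ is $\beta$-discount optimal for $r$.

**Sample complexity.** Degenne and Koolen (2019) prove a lower bound, and a matching upper bound for Sticky Track-and-Stop, for identification problems with finitely many answers over a set of Gaussian bandits. With arms $\mathcal Z$, model set $\mathcal H$ and the single correct answer $\pi^*$, their result reads

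$$T^{-1}=\max_{\omega}\ \inf_{r'\in\mathcal H:\ \pi^*(r')\ne\pi^*(r)}\ \sum_z\omega(z)\frac{(r(z)-r'(z))^2}{2\sigma^2},$$

where $\omega$ ranges over probability vectors. By F1 and F2, the closure of the set of alternatives is the union of the half-spaces $\{\langle a_e,r'\rangle\le0\}$. By Cauchy–Schwarz, the infimum on such a half-space is $\Delta(e)^2/(2\sigma^2\sum_za_e(z)^2/\omega(z))$. Rescaling $\omega$ gives (2). □

### A.2 Proof of Proposition 2

Both trajectories end on $\mathcal C_*$. Take the first $j\ge1$ such that $y_j$ lies on the optimal trajectory, then the first $i$ with $x_i=y_j$. The $i+j$ states $x_0,\dots,x_i,y_1,\dots,y_{j-1}$ are distinct, so $d(e)\le n$.

Now let $(i,j)$ attain $d(e)$. Let $P$ and $Q$ be the initial segments of the optimal and deviating trajectories, of lengths $i$ and $j$. By minimality, neither repeats an edge. Summing (1) along both gives

$$a_e=\mathbf 1_P-\mathbf 1_Q+\frac{j-i}{|\mathcal C_*|}\mathbf 1_{\mathcal C_*}.$$

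All remaining claims follow from this expression. □

## B APPENDIX: ANALYSIS OF THE TWO-COLOR METHOD

By scaling, we take $\rho=1$.

### B.1 Conditional law of the gaps

For a single-cycle policy $\pi$, put $\theta_e:=g+h(e^-)-h(e^+)-\mu(e)$, with $g,h$ computed under $\pi$. These numbers depend only on the rewards of $\pi$. By F2, the event $\{\pi^*=\pi\}$ equals $\{\xi(e)<\theta_e\text{ for all }e\notin\pi\}$.

Hence, given $\mathcal F$, the gaps $\Delta(e)=\theta_e-\xi(e)$ are independent, with densities $u\mapsto\varphi(\theta_e-u)/\Phi(\theta_e)$ on $u>0$. In particular, for $e\notin\pi^*$,

$$\lambda(e)=\frac{\varphi(\theta_e)}{\Phi(\theta_e)}=-\mathbb E[\xi(e)\mid\mathcal F]. \tag{3}$$

### B.2 Proof of Proposition 3: Uniqueness

Summing the inequalities of Definition 3, which are equalities on $F$, shows two facts about a stable tree. Every walk from $x$ to $y$ has $w_F$-weight at most $v_F(y)$, and every cycle has negative $w_F$-weight. Since $w_F\ge r-s-|t|$, the second fact forces $s>g-|t|$.

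For the other two claims, assume $t\ge0$, exchanging the colors if needed.

**At most one stable tree.** Let $F,F'$ be stable, with weights $w,w'$ and values $v,v'$. If $y$ has color $-1$ in $F'$, then $w'=r-s-t\le w$ along its $F'$-path. Hence

$$y\text{ has color }-1\text{ in }F'\ \Longrightarrow\ v'(y)\le v(y). \tag{4}$$

We show by induction along $F$ that every $y\ne x$ satisfies $v'(y)\ge v(y)$, and that its color in $F'$ is at least its color in $F$.

Let $z$ be the edge of $F$ entering $y$. Either $z^-=x$ or the induction hypothesis applies to $z^-$. In both cases $v'(z^-)\ge v(z^-)$ and $\chi_{F'}(z)\ge\chi_F(z)$. Thus

$$v'(y)\ge v'(z^-)+w'(z)\ge v(z^-)+w(z)=v(y).$$

If $z\in F'$, then $y$ has the color of $z$ in each tree, and the claim follows. Otherwise the first inequality is strict, so $y$ has color $+1$ in $F'$ by (4). This completes the induction.

By symmetry, $v=v'$ and $\chi_F=\chi_{F'}$. Each tree is the set of edges with $v(z^-)+w(z)=v(z^+)$, so $F=F'$.

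**Existence.** Let $s>g+t$. Every cycle is then negative for $r-s+t$, and hence for every $w_F$ and for $w^0:=r-s-t$. Let $v^0(y)$ be the maximal $w^0$-weight of a walk from $x$ to $y$. Start with a tree $F$ that realizes $v^0$, so that $v_F\ge v^0$.

Call $z$ *violated* if $v_F(z^-)+w_F(z)>v_F(z^+)$. As long as $v_F\ge v^0$, a violated edge has color $+1$. Indeed, for color $-1$ the left-hand side is the $w^0$-weight of a walk to $z^+$, which is at most $v^0(z^+)$. Also, $z^+$ is not on the $F$-path to $z^-$, since that would close a positive cycle.

We may therefore replace the edge of $F$ entering $z^+$ by $z$. The state $z^+$ and its descendants get color $+1$ and strictly larger values. All other values are unchanged, so $v_F\ge v^0$ persists.

No tree is visited twice, so the process ends with no violated edge. The final tree is stable unless equality holds at some $z\notin F$. This confines $r$ to finitely many hyperplanes. □

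### B.3 Proof of Proposition 4: Detection

In each case, suppose that a stable tree $F$ exists. Call *favored* the color that receives $+t$. Put $p:=t-(s-g)>0$ and $q:=t+(s-g)>0$, and define

$$\bar w(z):=w_F(z)+h(z^+)-h(z^-),\qquad\bar v(y):=v_F(y)+h(y)-h(x).$$

Then $\bar v(y)$ is the $\bar w$-weight of the $F$-path to $y$, and the stability inequalities hold for $(\bar w,\bar v)$. By (1),

$$\bar w(z)=\begin{cases}-\Delta(z)+p&\text{if }z\text{ is favored},\\-\Delta(z)-q&\text{otherwise}.\end{cases}$$

*(i)* A state with $\bar v>0$ is different from $x$ and is favored. The optimal action at $x$ is favored, so $\bar v(x_1)\ge p$. Then $x_1$ is favored, so $\bar v(x_2)\ge2p$. By induction, $\bar v(x_i)\ge ip$ for all $i$. This is impossible in a finite graph.

*(ii)* Now $e$ is favored, the optimal action is not, and $p,q\in(t/2,3t/2)$.

Every state $y$ on the deviating trajectory is reached by it within $n$ steps. So $\bar v(y)\ge-\Delta(e)-nq\ge-2nt$. A simple path that uses an edge outside $\pi^*\cup\{e\}$ has weight less than $-4nt+np<-2nt$. Therefore the $F$-path to $y$ is an initial segment, possibly empty, of one of the two trajectories.

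Since $F$ has no cycle, there is a first $j\ge1$ such that the $j$-th edge of the deviating trajectory is not in $F$. The first $j$ edges of that trajectory are all favored. Stability at the $j$-th edge gives

$$-\Delta(e)+jp<\bar v(y_j). \tag{5}$$

If the $F$-path to $y_j$ were a nonempty segment of the deviating trajectory, it would have some length $j'<j$. Its weight would be $-\Delta(e)+j'p$, contradicting (5).

So it is a segment of the optimal trajectory, of some length $i\ge0$. Then $y_j=x_i$ and $\bar v(y_j)=-iq$. Now (5) gives

$$\Delta(e)>jp+iq>(i+j)t/2\ge t\,d(e)/2,$$

contrary to the assumption. □

### B.4 Proof of Proposition 5: Smoothness

Fix a tree $F$ and condition on its weights $u=(w_F(z))_{z\in F}$. Let $v_u$ be their sums along the paths of $F$, and put

$$\vartheta_z:=v_u(z^+)-v_u(z^-)-\mu(z)+s-t\chi_F(z).$$

For $z\in F$ we have $\xi(z)=\vartheta_z$. Stability means that $\xi(z)<\vartheta_z$ for all $z\notin F$. Hence

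$$Z(s,t)=\sum_F\int_{\mathbb R^F}\prod_{z\in F}\varphi(\vartheta_z)\prod_{z\notin F}\Phi(\vartheta_z)\,du. \tag{6}$$

Replacing a real $t$ by $t+\mathrm i\zeta$ adds $\pm\mathrm i\zeta$ to every $\vartheta_z$.

**First bound.** For real $\vartheta,\zeta$,

$$|\varphi(\vartheta+\mathrm i\zeta)|=\exp(\zeta^2/2)\,\varphi(\vartheta),\qquad|\Phi(\vartheta+\mathrm i\zeta)|\le\exp(\zeta^2/2)\,\Phi(\vartheta). \tag{7}$$

The inequality follows by integrating the equality along a horizontal half-line. By (7), the integrals in (6) converge locally uniformly in complex $t$, so $Z(s,\cdot)$ is entire. Proposition 3 gives $Z(s,t)\le1$ for real $t$, and therefore

$$|Z(s,t+\mathrm i\zeta)|\le\exp(m\zeta^2/2). \tag{8}$$

**Second bound.** We sharpen (7) when $\Phi(\vartheta)$ is close to $1$. Let $|\zeta|\le1$ and $\vartheta\ge0$. The increment

$$D:=\Phi(\vartheta+\mathrm i\zeta)-\Phi(\vartheta)=\mathrm i\,\varphi(\vartheta)\int_0^\zeta\exp(y^2/2-\mathrm iy\vartheta)\,dy$$

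satisfies $|D|\le2|\zeta|\varphi(\vartheta)$ and $|\operatorname{Re}D|\le\zeta^2\vartheta\varphi(\vartheta)$. Expanding $|\Phi(\vartheta)+D|^2$ and using $\Phi(\vartheta)\ge1/2$, we get

$$\log\frac{|\Phi(\vartheta+\mathrm i\zeta)|}{\Phi(\vartheta)}\le4\zeta^2(1+\vartheta)\varphi(\vartheta).$$

We bound this logarithm in three ranges.

- If $\vartheta>2\sqrt{\log m}$, it is at most $C\zeta^2/m$.
- If $0\le\vartheta\le2\sqrt{\log m}$, it is at most $C\zeta^2\log m\cdot\log(1/\Phi(\vartheta))$. This uses the Mills ratio bound $\varphi(\vartheta)\le(1+\vartheta)(1-\Phi(\vartheta))$.
- If $\vartheta<0$, it is at most $\zeta^2/2\le\zeta^2\log(1/\Phi(\vartheta))$, directly from (7).

So, with $\gamma:=C\zeta^2\log m$, every real $\vartheta$ satisfies

$$|\Phi(\vartheta+\mathrm i\zeta)|\le\exp(C\zeta^2/m)\,\Phi(\vartheta)^{1-\gamma}.$$

The measure $\sum_F\prod_{z\in F}\varphi(\vartheta_z)\,du$ has total mass equal to the number of trees, which is at most $m^n$. If $\gamma\le1$, Hölder's inequality for this measure gives

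$$|Z(s,t+\mathrm i\zeta)|\le\exp\big((n/2+C)\zeta^2\big)\,Z(s,t)^{1-\gamma}\,m^{n\gamma}\le\exp(C\zeta^2n\log^2m). \tag{9}$$

**Conclusion.** If $\kappa^2=m\log m$, then $\alpha^2=c^2(\log m)/m$ and we use (8). Otherwise $\alpha^2=c^2/(n\log m)$, so $\gamma\le1$ for $|\zeta|\le\alpha$ and we use (9). In both cases the bound is at most $m$ when $c$ is small. □

### B.5 Proof of Theorem 1

**Step 1: A window for the gain.** The gain is a $1$-Lipschitz function of $\xi$, so its variance is at most $1$ by the Gaussian Poincaré inequality. Every interval of length $2$ contains a point where the distribution function of $g$ is differentiable with derivative at most $1$. Choose such points

$$s_1\in[\mathbb Eg-nm-2,\ \mathbb Eg-nm],\qquad s_2\in[\mathbb Eg+nm,\ \mathbb Eg+nm+2].$$

Let $G:=\{s_1<g<s_2\}$. Chebyshev's inequality gives $\mathbb P(G^c)\le(nm)^{-2}$. By (3), $d(e)\le n$ and Cauchy–Schwarz,

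$$\mathbb E\Big[\mathbf 1_{G^c}\sum_{e\in\mathcal A_x\setminus\pi^*}\lambda(e)d(e)\Big]\le n\sum_e\mathbb E\big[\mathbf 1_{G^c}|\xi(e)|\big]\le1. \tag{10}$$

Fix a coloring $\chi$ and define

$$W(t):=\int_{s_1}^{s_2}[Z(s,0)-Z(s,t)]\,ds.$$

**Step 2: An upper bound on $W''(0)$.** Let $t$ be real. By Proposition 3 and Fubini's theorem, almost surely, $N(s,0)-N(s,t)$ vanishes for almost every $s$ with $|s-g|>|t|$. It lies in $[0,1]$ almost everywhere on $(g,g+|t|)$, and in $[-1,0]$ on $(g-|t|,g)$. Hence $|W(t)|\le|t|$.

So $U(t):=W(t)/t$ is entire, and $|U|\le1$ on the real axis. By Proposition 5, $U$ is bounded on the strip $|\operatorname{Im}t|\le\alpha$. On the boundary of the strip,

$$|U|\le A:=(s_2-s_1)(m+1)/\alpha,\qquad\text{where }3\le A\le m^C.$$

Hadamard's three-lines theorem, applied to each half of the strip, gives $|U(t)|\le A^{|\operatorname{Im}t|/\alpha}$. Thus $|U|\le3$ on the circle of radius $\alpha/\log A$ around $0$. By Cauchy's estimate,

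$$|W''(0)|=2|U'(0)|\le\frac{6\log A}{\alpha}\le C\kappa. \tag{11}$$

**Step 3: A lower bound on $W''(0)$.** For small $t>0$, let $E_t$ be the event that the assumption on the gaps in Proposition 4(ii) holds. We have $W(t)+W(-t)=\mathbb E[J]$, where

$$J:=\int_{s_1}^{s_2}\big[2N(s,0)-N(s,t)-N(s,-t)\big]\,ds.$$

Only the range $|s-g|\le t$ contributes. If $g\in[s_1+t,s_2-t]$, Propositions 3 and 4(i) give

$$J=2t-\int_{g-t}^{g+t}N(s,-\chi_*t)\,ds.$$

This is nonnegative, and it is at least $t$ on $E_t$ by Proposition 4(ii).

If $g$ is within $t$ of $s_1$ or $s_2$, then $J\ge-2t$. By Step 1, this case has probability at most $4t+o(t)$. In the remaining case, $J=0$. Altogether,

$$W(t)+W(-t)\ge t\,\mathbb P\big\{E_t,\ s_1+t\le g\le s_2-t\big\}-8t^2-o(t^2).$$

The event $E_t$ is a disjoint union over the actions $e$ of color $-\chi_*$. By the conditional independence in Appendix B.1,

$$\lim_{t\downarrow0}\frac{\mathbb P(E_t\mid\mathcal F)}t=\frac12\sum_{e\in\mathcal A_x:\ \chi(e)\ne\chi_*}\lambda(e)d(e).$$

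Since $W(0)=0$, we have $W(t)+W(-t)=W''(0)t^2+o(t^2)$. Dividing by $t^2$ and applying Fatou's lemma,

$$\frac12\,\mathbb E\Big[\mathbf 1_G\sum_{e\in\mathcal A_x:\ \chi(e)\ne\chi_*}\lambda(e)d(e)\Big]\le W''(0)+8. \tag{12}$$

**Step 4: Averaging.** Choose $\chi$ uniformly at random, independently of $r$. Each suboptimal action at $x$ has color $-\chi_*$ with probability $1/2$. Average (12) over $\chi$, apply (11), and add (10). □

## C APPENDIX: UPPER BOUNDS

We prove Theorem 2. For (i) and (ii), scale to $\rho=1$. Put $u_0:=1/(2\sqrt{\log m})$.

**Small gaps.** The conditional density of $\Delta(e)$ at $u$ is $\lambda(e)\exp(\theta_eu-u^2/2)$. Let $u\le u_0$. If $\theta_e\le1/u_0$, this density is at most $3\lambda(e)$. Otherwise it is at most $2\varphi(1/u_0-u_0)\le3m^{-2}$. So

$$\mathbb P\{\Delta(e)\le u\mid\mathcal F\}\le3u\,(\lambda(e)+m^{-2})\qquad(0\le u\le u_0). \tag{13}$$

Summing Theorem 1 over the states gives

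$$3\,\mathbb E\sum_{e\notin\pi^*}(\lambda(e)+m^{-2})\,d(e)\le K,\qquad K:=Cn\kappa. \tag{14}$$

Let $S:=\{e\notin\pi^*:\Delta(e)\le u_0\}$ and $Y_e:=\Delta(e)/d(e)$. By (13) and (14), for all $\epsilon>0$,

$$\mathbb E\,\#\{e\in S:Y_e\le\epsilon\}\le K\epsilon. \tag{15}$$

**Proof of (i).** If $R\le\epsilon$, then some $e$ has $Y_e\le2\epsilon$, by Propositions 1 and 2. When $2n\epsilon\le u_0$, this edge lies in $S$ and (15) applies. When $2n\epsilon>u_0$, we have $n\kappa\epsilon\ge1/4$ and the claim is trivial.

Now let $\epsilon\le u_0$. We have $L(z)\le\epsilon$ only if $\Delta(e)\le\epsilon|a_e(z)|$ for some $e$. By (13), (14) and $\|a_e\|_1\le2d(e)$, the pairs $(e,z)$ with $\epsilon|a_e(z)|\le u_0$ contribute at most $2K\epsilon$ in expectation.

Any other pair has $|a_e(z)|>u_0/\epsilon\ge1$. By Proposition 2, this forces $z\in\mathcal C_*$ and $|\mathcal C_*|\le2n\epsilon/u_0$. So there are at most $2n\epsilon/u_0\le4n\kappa\epsilon$ such edges $z$.

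**Proof of (ii).** Let $\epsilon_0:=\eta/(2K)$. By (15), with probability at least $1-\eta/2$, no $e\in S$ has $Y_e\le\epsilon_0$. Writing $y^{-2}=\int_y^\infty2\epsilon^{-3}d\epsilon$ and using (15) again,

$$\mathbb E\sum_{e\in S:\ Y_e>\epsilon_0}Y_e^{-2}\le\int_{\epsilon_0}^\infty2K\epsilon^{-2}\,d\epsilon=\frac{4K^2}\eta.$$

By Markov's inequality, $\sum_{e\in S}Y_e^{-2}\le8K^2/\eta^2$ with probability at least $1-\eta$. We work on this event.

For $e\in S$, set $\nu_e(z):=|a_e(z)|\,\|a_e\|_1/\Delta(e)^2$. This allocation meets the constraint of $e$ in (2), and its total is at most $4Y_e^{-2}$. For the other constraints, set

$$\nu_0(z):=\frac6{u_0^2}\times\begin{cases}1&z\notin\pi^*,\\ n&z\in\pi^*\setminus\mathcal C_*,\\ n^2/|\mathcal C_*|&z\in\mathcal C_*.\end{cases}$$

By Proposition 2, $\sum_za_e(z)^2/\nu_0(z)\le(1+1+4)u_0^2/6=u_0^2$ for every $e\notin\pi^*$. Hence $\nu:=\nu_0+\sum_{e\in S}\nu_e$ is feasible in (2), and

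$$\sum_z\nu(z)\le24(m+2n^2)\log m+32K^2/\eta^2.$$

This proves the bound on $T$.

For $B$, let $b(z):=1/(2\sqrt{n\nu(z)})$ on $\pi^*$, and $b(z):=1/(2\sqrt{\nu(z)})$ elsewhere. Cauchy–Schwarz gives $\sum_{z\in\pi^*}|a_e(z)|b(z)\le\Delta(e)/2$. Feasibility of $\nu$ also gives $b(e)\le\Delta(e)/2$. So the box is constant, and

$$\sum_zb(z)^{-2}\le96\,m\log m+4n\big(48n^2\log m+32K^2/\eta^2\big).$$

**Proof of (iii).** By (i), $R\ge c\eta\rho/(n\kappa)$ with probability at least $1-\eta/2$. By Gaussian tail bounds, $\max r-\min r\le C\sqrt{\log(m/\eta)}$ with probability at least $1-\eta/2$. Apply Proposition 1. □

## D APPENDIX: LOWER BOUNDS

We prove Theorem 3. Let $D_i$ be the total reward from $x_i$ to $o$ along the first rail, minus the same total along the second rail. The two paths have equal lengths. So the suboptimal action $e$ at $x_i$ has gap $|D_i|$, and $a_e$ has exactly $2(i+1)\ge2k$ nonzero entries, all equal to $\pm1$.

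**Proof of (i).** Scale to $\rho=1$. The $D_i$ are centered Gaussians with variance $2(i+1)$. For $i<j$, their covariance is $2i$, so the covariance matrix of $(D_i,D_j)$ has determinant at least $4k(j-i)$.

Let $X_\eta:=\#\{i:|D_i|\le\eta/\sqrt k\}$. Bounding the one- and two-dimensional densities gives

$$c\eta\le\mathbb E X_\eta\le C\eta,\qquad\mathbb E[X_\eta(X_\eta-1)]\le\frac{C\eta^2}k\sum_{i<j}\frac1{\sqrt{k(j-i)}}\le C\eta^2.$$

The second moment inequality yields $\mathbb P\{X_\eta\ge1\}\ge c\eta$. Also, $\mathbb P\{X_{c'\eta}\ge1\}\le Cc'\eta$. For a small absolute constant $c'$, it follows that with probability at least $c\eta$,

$$c'\eta/\sqrt k\le\min_i|D_i|\le\eta/\sqrt k. \tag{16}$$

On this event, let $e$ be the action attaining the minimum, and let $I$ be the support of $a_e$. By Proposition 1, $R\le\Delta(e)/|I|$, and $L(z)\le\Delta(e)$ for all $z\in I$. These are the first two claims.

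A feasible $\nu$ satisfies $\sum_{z\in I}1/\nu(z)\le\Delta(e)^2$. A constant box satisfies $\sum_{z\in I}b(z)\le\Delta(e)$. By convexity,

$$\sum_z\nu(z)\ge\frac{|I|^2}{\Delta(e)^2}\ge\frac{4k^3}{\eta^2},\qquad\sum_zb(z)^{-2}\ge\frac{|I|^3}{\Delta(e)^2}\ge\frac{8k^4}{\eta^2}.$$

The term $m/\log m$ needs an argument only if $\ell>k$, in which case $m\le7\ell$. With probability at least $1/2$, independently of (16), the $\ell-1$ suboptimal loops all have gap at most $C\sqrt{\log\ell}$. Each such loop $e'$ requires $\nu(e')\ge\Delta(e')^{-2}$ and $b(e')\le\Delta(e')$. So $T$ and $B$ are both at least $c\sigma^2m/\log m$.

Finally, if $\ell=1$, the only suboptimal edges are at the rungs. Then (16) gives $L(z)\ge c'\eta/\sqrt k$ for all $z$, so $\sum_zL(z)^{-2}\le Cn^2/\eta^2$.

**Proof of (ii).** Let $k':=\lfloor k/2\rfloor$. On the edge leaving $u_j$, put $\mu=1$ if $k'<j\le2k'$, and $\mu=-1$ if $j\le k'$. Put $\mu=0$ elsewhere. These means cancel along the path from each rung, so $(D_i)$ has the same law as for $\mu=0$. By (16) and symmetry, with probability at least $c\eta$, some $i$ satisfies

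$$-\eta\rho/\sqrt k\le D_i<0.$$

At this rung, $\pi^*$ chooses the second rail.

Let $S_j$ be the reward difference between the two paths from $x_i$ over steps $0,\dots,j$, so that $S_i=D_i$. By summation by parts, the discounted advantage of the first rail is

$$\beta^iD_i+(1-\beta)\sum_{j<i}\beta^jS_j. \tag{17}$$

The contributions of $\mu$ to the $S_j$ are nonnegative and sum to $k'^2\ge k^2/9$. With probability at least $1-C\exp(-ck)$, the contributions of the noise are at most $k/100$ in absolute value, for all rungs and all $j$. For $k$ large given $\eta$, both events hold together with probability at least $c\eta$.

Take $1-\beta=31\eta\rho k^{-5/2}$. For large $k$ this is at most $1/(4k)$, so $\beta^j\ge1/2$ for $j\le2k$. The sum in (17) is then at least $k^2/18-k^2/50\ge k^2/30$, and (17) is positive. Thus $\pi^*$ is not $\beta$-discount optimal, and $H\ge k^{5/2}/(31\eta\rho)$. □
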